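# A SHORT CONVERGENCE PROOF FOR THE GDQN METHOD ON UNIFORMLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stanimirović, Miladinović and Djordjević proved that their gradient descent method GDQN converges at least linearly on twice continuously differentiable, uniformly (that is, strongly) convex functions on $\mathbb{R}^n$. We give a short, self-contained proof. The backtracking test and the update of the multiplicative parameter depend on the same Taylor coefficient. One induction therefore replaces the separate analyses of the parameter and of the line search. No global upper bound on the Hessian is needed. Under the same assumptions, we also show that the iterates converge Q-linearly in the asymptotic sense.

*Mathematics Subject Classification.* 90C30, 90C25.

*Key words and phrases.* Gradient descent, backtracking line search, loop invariant, linear convergence.

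## 1 Introduction

This note concerns the unconstrained problem

$$\min f(x),\quad x\in\mathbb{R}^n, \tag{1.1}$$

with a twice continuously differentiable objective $f$. The vector norm is Euclidean, the matrix norm is spectral, and we write

$$g(x)=\nabla f(x),\quad G(x)=\nabla^2 f(x),\quad g_k=g(x_k).$$

Throughout, $f$ is *uniformly convex* in the sense used in [13]: there is $m>0$ such that

$$v^TG(x)v\ge m\|v\|^2,\quad \forall\,x,v\in\mathbb{R}^n. \tag{1.2}$$

Decreasing $m$ if necessary, we take $m\le1$.

A line search method moves from $x_k$ to $x_{k+1}=x_k+t_kd_k$ along a descent direction $d_k$. Here $t_k$ is chosen by Armijo's rule [2].

**Algorithm 1.1** Backtracking.

**Require:** A point $x_k$, a direction $d_k$, and parameters $0<\sigma<1/2$, $0<\beta<1$.

1. Try $t=1,\beta,\beta^2,\dots$ in this order.
2. Return as $t_k$ the first $t$ for which $f(x_k+td_k)\le f(x_k)+\sigma t\,g_k^Td_k$.

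The method GDQN of Stanimirović, Miladinović and Djordjević [13] takes $d_k=-\gamma_k^{-1}g_k$, where the scalar $\gamma_k$ stands in for the Hessian. It builds on ideas of Barzilai and Borwein [3] and Andrei [1]. The main result [13, Theorem 4.1] says that $\|g_k\|\to0$ and that $x_k$ converges to the minimizer at least linearly. Our aim is a simpler proof of this theorem, for every starting point and all admissible $\sigma$ and $\beta$.

Section 2 discusses earlier proofs and the idea of the new one. Section 3 rewrites the method as a single recursion, and Section 4 proves its convergence. The proofs are compared in Section 5.

## 2 Motivation

The proof in [13] follows Shi [12]. It quotes a Lipschitz estimate for the gradient and three two-sided estimates for uniformly convex functions. It then treats the iterations with $t_k=1$ and with $t_k<1$ separately. Among the quoted estimates is an upper bound on $G$ over all of $\mathbb{R}^n$. This does not follow from the hypotheses, as $f(x)=x^2+x^4$ shows, so a proof of the theorem as stated has to work with a local bound.

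The simplest earlier argument that we know is the textbook analysis of backtracking in Boyd and Vandenberghe [5, Section 9.3.1]; see [7, Appendix D] for a recent version. A quadratic upper bound on $f$ shows that all short steps pass the test. Hence the line search either accepts its first trial or stops at a step that is not too short. Polyak's inequality [10] turns the resulting decrease into a linear rate. In [5] the first trial step is always $1$. To apply that argument to GDQN, one must also prove that the parameters $\gamma_k$ are positive and bounded.

For GDQN, bounding the parameter and analyzing the line search can be done at once. Each trial step $s$ determines a second-order Taylor coefficient $q$. If the trial is accepted, the next trial step is $1/q$. If it is rejected, then $s>1/q$, and the next trial step is $\beta s$. Thus *every trial is followed by a trial step of at least $\beta/q$*.

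The ingredients of this observation are known.

- For convex $f$, the coefficient $q$ is the optimal point-wise smoothness of Mishkin, Khaled, Wang, Defazio and Gower [8].
- The exact reformulation of Armijo's test in terms of curvature appears, for example, in [11].
- Counting rejected trials as steps of one loop is usual in trust-region methods, and is done for line search in [6].
- Bounds on a curvature estimate carried from one line search to the next appear in [4, 9].

The contribution here is to combine them into one invariant for GDQN. No result of these papers is assumed below.

## 3 Gradient descent method

We first recall the method [13, Algorithm 3.1]. Steps 7 and 8 of the original listing repeat the line search and the update at the next index, so we write these operations only once.

**Algorithm 3.1** The method GDQN.

**Require:** A point $x_0\in\mathbb{R}^n$. Set $\gamma_0=1$ and $k=0$.

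1. If $g_k=0$, stop.
2. Find $t_k$ by Algorithm 1.1 with $d_k=-\gamma_k^{-1}g_k$, and set $x_{k+1}=x_k-t_k\gamma_k^{-1}g_k$.
3. Set
$$\gamma_{k+1}=2\gamma_k\,\frac{\gamma_k\,[f(x_{k+1})-f(x_k)]+t_k\|g_k\|^2}{t_k^2\|g_k\|^2}. \tag{3.1}$$
4. If $\gamma_{k+1}<0$, replace it by a positive number.
5. Increase $k$ by one and return to Step 1.

Three rules for Step 4 are offered in [13], but under (1.2) this step will turn out never to act. If the method stops, we continue $\{x_k\}$ as a constant sequence.

For $x\ne y$, define the number $q=q(x,y)$ by

$$f(y)=f(x)+g(x)^T(y-x)+\frac q2\,\|y-x\|^2. \tag{3.2}$$

By Taylor's theorem, $q=u^TG(\xi)u$, where $u=(y-x)/\|y-x\|$ and $\xi$ is a point of the segment $[x,y]$. Hence

$$m\le q\le\|G(\xi)\|. \tag{3.3}$$

A trial point of the line search at $x=x_k$ has the form $y=x-sg(x)$ with $s=t/\gamma_k$. For this point, (3.2) reads

$$f(x)-f(y)=s\left(1-\frac{sq}{2}\right)\|g(x)\|^2. \tag{3.4}$$

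So the backtracking test $f(x)-f(y)\ge\sigma s\|g(x)\|^2$ is equivalent to $sq\le2(1-\sigma)$. Moreover, solving (3.4) for $q$ at the accepted step $s_k=t_k/\gamma_k$ gives exactly the right-hand side of (3.1). Thus $\gamma_{k+1}=q\ge m$, Step 4 does nothing, and the next line search begins with $s=1/q$.

GDQN, including its line searches, is therefore the following recursion. Start from $(x,s)=(x_0,1)$. While $g(x)\neq0$, put $y=x-sg(x)$ and $q=q(x,y)$, and update

$$(x,s)\ \longmapsto\ \begin{cases}(y,\ 1/q), & \text{if } sq\le2(1-\sigma)\quad\text{(acceptance)},\\ (x,\ \beta s), & \text{otherwise}\quad\text{(rejection)}.\end{cases} \tag{3.5}$$

The accepted points are $x_1,x_2,\dots$.

## 4 Convergence of algorithm GDQN

We begin with two classical inequalities (see [10] and [5, Section 9.1.2]), together with their proof.

**Proposition 4.1.** *Let $f$ be twice continuously differentiable and satisfy (1.2). If $f(y)\le f(x)$, then*

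$$\|y-x\|\le\frac2m\|g(x)\|,\qquad f(x)-f(y)\le\frac1{2m}\|g(x)\|^2. \tag{4.1}$$

*The set $L_0=\{x\mid f(x)\le f(x_0)\}$ is compact, and $f$ has a unique minimizer $x^*$.*

*Proof.* With $r=\|y-x\|$, formulas (3.2) and (3.3) give

$$0\le f(x)-f(y)\le\|g(x)\|\,r-\frac m2r^2\le\frac1{2m}\|g(x)\|^2,$$

which contains both inequalities. The first of them, with $x=x_0$, shows that the closed set $L_0$ is bounded, so a minimizer $x^*$ exists. With $x=x^*$, it gives uniqueness. □

By compactness and continuity, we can fix $M\ge1$ such that

$$\|G(x-sg(x))\|\le M,\quad \forall\,(x,s)\in L_0\times[0,1/m]. \tag{4.2}$$

**Lemma 4.1.** *Under the assumptions of Proposition 4.1, every pair $(x,s)$ generated by (3.5) lies in $L_0\times[\beta/M,\,1/m]$.*

*Proof.* This holds for $(x_0,1)$ because $m\le1\le M$. Suppose it holds for $(x,s)$. Then (4.2) applies along the whole segment $[x,y]$, so $m\le q\le M$ by (3.3). On acceptance, $f(y)\le f(x)$ and $1/M\le1/q\le1/m$. On rejection, $sq>2(1-\sigma)>1$, so $\beta/M\le\beta/q<\beta s<1/m$. □

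**Theorem 4.1.** *Let $f$ be twice continuously differentiable and uniformly convex in the sense of (1.2). For any $x_0\in\mathbb{R}^n$, $0<\sigma<1/2$ and $0<\beta<1$, Algorithm GDQN is well defined, $\|g_k\|\to0$, and $x_k$ converges to $x^*$ at least linearly. More precisely, put*

$$\Delta_k=f(x_k)-f(x^*),\qquad c=\frac{\sigma\beta}{M},\qquad \rho=1-2mc\in(0,1).$$

*Then, for every $k\ge0$,*

$$\Delta_{k+1}\le\rho\,\Delta_k,\qquad \frac{m^2}{4}\|x_k-x^*\|^2\le\|g_k\|^2\le\frac{\Delta_0}{c}\,\rho^k. \tag{4.3}$$

*Proof.* By Lemma 4.1, the trial steps never fall below $\beta/M$. Each rejection multiplies the step by $\beta$, so every line search ends, with $s_k\ge\beta/M$. The backtracking test and (4.1) with $y=x^*$ give

$$\Delta_k-\Delta_{k+1}\ge c\|g_k\|^2\ge2mc\,\Delta_k.$$

Hence $\Delta_{k+1}\le\rho\Delta_k$ and $c\|g_k\|^2\le\Delta_k\le\rho^k\Delta_0$. The bound on $\|x_k-x^*\|$ is the first inequality in (4.1). □

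This completes the proof of [13, Theorem 4.1]. As in that paper, the errors in the function values contract by a fixed factor, and the iterates converge R-linearly.

The next result is an addition. It shows that "at least linearly" also holds in the stricter sense of quotients of successive distances.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, either GDQN reaches $x^*$ in finitely many steps, or*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le\sqrt\rho<1. \tag{4.4}$$

*Proof.* Suppose that $e_k=x_k-x^*\ne0$ for all $k$. Then $g_k\neq0$ by (4.3). Put

$$A_k=\int_0^1G(x^*+\tau e_k)\,d\tau,\qquad a_k=\frac{g_k^TA_kg_k}{\|g_k\|^2}.$$

The matrix $A_k$ is symmetric positive definite, $g_k=A_ke_k$, and $g_k^Te_k\ge m\|e_k\|^2$. The Cauchy–Schwarz inequality for the inner product defined by $A_k$ gives

$$\|g_k\|^4=(g_k^TA_ke_k)^2\le(g_k^TA_kg_k)(e_k^TA_ke_k),$$

that is, $\|g_k\|^2\le a_k\,g_k^Te_k$. Since $e_{k+1}=e_k-s_kg_k$, it follows that

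$$\|e_{k+1}\|^2\le\|e_k\|^2-s_k(2-s_ka_k)\,g_k^Te_k. \tag{4.5}$$

Next, $q_k=q(x_k,x_{k+1})$ equals $g_k^TG(\xi_k)g_k/\|g_k\|^2$ for some $\xi_k\in[x_k,x_{k+1}]$. By Theorem 4.1, both $A_k$ and $G(\xi_k)$ tend to $G(x^*)$. Therefore

$$\varepsilon_k:=s_k|a_k-q_k|\le\frac1m\|A_k-G(\xi_k)\|\to0.$$

Acceptance means $s_kq_k\le2(1-\sigma)$, so $2-s_ka_k\ge2\sigma-\varepsilon_k$. As soon as $\varepsilon_k<2\sigma$, inequality (4.5) and Lemma 4.1 yield

$$\|e_{k+1}\|^2\le\left(1-(2\sigma-\varepsilon_k)\frac{\beta m}{M}\right)\|e_k\|^2.$$

The factor on the right tends to $\rho$. □

**Remark 4.1.** The variant of GDQN in [13, (3.11)–(3.12)] uses $\gamma_{k+1}=(1-t_k)\gamma_k+t_kq_k$ in place of (3.1). Both theorems hold for it as well. Add $m\le\gamma_k\le M$ to the induction hypothesis in Lemma 4.1. This is true for $\gamma_0=1$ and is preserved because $0<t_k\le1$. After an acceptance, the new trial step $1/\gamma_{k+1}$ thus again lies in $[1/M,1/m]$, and the rest is unchanged.

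## 5 Comparison of the proofs

Table 1 shows how each argument reaches a decrease of the form $f(x_k)-f(x_{k+1})\ge\text{const}\cdot\|g_k\|^2$.

| Task | Proof in [13] | Argument of [5], adapted to GDQN | Present proof |
|---|---|---|---|
| Bound $\gamma_k$ | Global Hessian bound | Additional Taylor estimate | Lemma 4.1 |
| Bound a reduced step | Mean value theorem and Lipschitz estimate | Quadratic upper bound, giving an interval of accepted steps | Same induction |
| End of the line search | Left implicit | From that interval | Immediate from Lemma 4.1 |
| Combine the bounds | Two index sets, minimum of two constants | Two cases, minimum of two bounds | One bound, $\beta/M$ |

Table 1. Steps leading to the sufficient decrease estimate.

The passage from this decrease to the linear rate is the classical one of [5, 10], and we claim no simplification of it. The saving lies before that point, where the induction of Lemma 4.1 handles all four tasks. It is substantial in comparison with [13] and more modest in comparison with the adapted textbook argument, which is already short.

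## 6 Conclusion

Written trial by trial, GDQN is the recursion (3.5). For a twice continuously differentiable, uniformly convex objective, this recursion preserves the set $L_0\times[\beta/M,1/m]$. The convergence theorem of [13] follows from that invariant, using only Taylor's theorem, the Cauchy–Schwarz inequality and compactness. The same invariant covers the averaged variant of the method and, with one further estimate, gives asymptotic Q-linear convergence of the iterates.

## References

[1] N. Andrei, *A new gradient descent method for unconstrained optimization*, technical report, 2004.

[2] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math. **16** (1966), 1–3.

[3] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal. **8** (1988), 141–148.

[4] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), 183–202.

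[5] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[6] C. Cartis and K. Scheinberg, *Global convergence rate analysis of unconstrained optimization methods based on probabilistic models*, Math. Program. **169** (2018), 337–375.

[7] C. Fox, A. Mishkin, S. Vaswani and M. Schmidt, *Glocal smoothness: Line search and adaptive step sizes can help in theory too!*, arXiv:2506.12648, 2025.

[8] A. Mishkin, A. Khaled, Y. Wang, A. Defazio and R. M. Gower, *Directional smoothness and gradient methods: Convergence and adaptivity*, NeurIPS 2024, arXiv:2403.04081.

[9] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program. **140** (2013), 125–161.

[10] B. T. Polyak, *Gradient methods for the minimisation of functionals*, USSR Comput. Math. Math. Phys. **3** (1963), 864–878.

[11] Ashmitha R and J. Frochte, *Directional curvature from Armijo backtracking: A low-cost sharpness probe and a calibration-free learning-rate safeguard for Adam*, arXiv:2607.03998, 2026.

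[12] Z.-J. Shi, *Convergence of line search methods for unconstrained optimization*, Appl. Math. Comput. **157** (2004), 393–405.

[13] P. Stanimirović, M. Miladinović and S. Djordjević, *Multiplicative parameters in gradient descent methods*, Filomat **23:3** (2009), 23–36.
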